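\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rbar}{\underline{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Pointwise Proof of the Characterization of Generic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic features are features that serve every supervised task. Van Rooyen and Williamson showed that features are generic exactly when the data can be reconstructed from them with high probability. Their two proofs pass through Le Cam's randomization theorem and through the regret of Bayes acts. We prove the theorem, with the same constant, by averaging one pointwise inequality. We also prove the metric variant, and determine the existence assumption that it needs.
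\end{abstract}

\section{Introduction}

Features are often chosen before anyone knows what they will be used to predict. Van Rooyen and Williamson \cite{vRW15} determined the worst that can happen. Over all tasks with losses in $[0,1]$, the largest increase in minimum risk equals the smallest probability of failing to recover the instance from its features. Behind their result is the following pipeline.
$$
x \longrightarrow \boxed{\text{Feature Map}} \xrightarrow{\ z\ } \boxed{\text{Reconstructor}} \xrightarrow{\ x'\ } \boxed{\text{Rule } f} \longrightarrow f(x')
$$

We know of two proofs. The first \cite{vRW14}, written for finite spaces, rests on the comparison of statistical experiments \cite{LeCam64}. The second \cite{vRW15} is the simpler. It takes $f$ to be Bayes optimal, proves a metric theorem about its conditional regret, and specializes to the discrete metric. Information theoretic bounds on the same increase in risk are given in \cite{GLW23}.

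Our proof leaves $f$ arbitrary. When $x'=x$ the pipeline acts as $f$ would have acted on the raw instance, and otherwise it pays at most the largest loss. Nothing about the distribution of the label given the instance is needed. The pipeline and the task used for the converse are due to van Rooyen and Williamson, and splitting on the event $x'=x$ is the standard coupling argument \cite{Lindvall92}. Our contribution is to observe that these suffice. For the metric variant, whose hypothesis refers to Bayes acts, we only condense the original argument and make its assumptions exact.

\section{Notation and Preliminaries}

We keep the notation of \cite{vRW15}. Instances, labels, features and actions lie in measurable spaces $X$, $Y$, $Z$ and $A$. All functions are measurable, including $\one(x'\neq x)$ and any metric $d$ on $X$. The constants $\epsilon$ and $\lambda$ lie in $[0,\infty)$, and $0\cdot\infty=0$.

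Fix a distribution $P_X$ and a \emph{feature map}, that is, a Markov kernel $P_{Z|X}$. A \emph{task} consists of spaces $Y$ and $A$, a distribution $P_{XY}$ with marginal $P_X$, and a loss $L:Y\times A\to[0,\infty)$. Put $\lVert L\rVert=\sup L$. A \emph{reconstructor} is a kernel $\hat P_{X|Z}$ from $Z$ to $X$. Given a task and a reconstructor, $\EE$ and $\PP$ refer to the successive draws
$$
(x,y)\sim P_{XY},\qquad z\sim P_{Z|x},\qquad x'\sim\hat P_{X|z}.
$$

A \emph{rule} on $X$ is a possibly randomized map $f$ from $X$ to $A$. For a randomized rule, $L(y,f(x))$ is the loss averaged over its action. Rules on $Z$ are defined in the same way. The \emph{minimum risks} are
$$
\Rbar_L(P_{XY})=\inf_{f\text{ on }X}\EE L(y,f(x)),\qquad
\Rbar_L(P_{ZY})=\inf_{h\text{ on }Z}\EE L(y,h(z)).
$$
As in \cite{vRW15}, we do not distinguish these from the infima over deterministic rules. The first is assumed finite, so that the \emph{feature gap}
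$$
\Delta\Rbar_L=\Rbar_L(P_{ZY})-\Rbar_L(P_{XY})
$$
is defined.

Two further conventions are in force in \cite{vRW15}: joint distributions disintegrate into a marginal and a kernel, and minimum risks are attained. We keep the first. We do not assume the second unless we say so.

\section{Unsupervised Feature Learning}

The characterization has two forms, printed as theorems 5 and 7 of \cite{vRW15} (its prose mostly calls them theorems 4 and 5). We state both here and prove them in section \ref{sec:additional}.

\begin{theorem}[van Rooyen--Williamson]\label{thm:main}
The following conditions on a feature map are equivalent.
\begin{enumerate}
\item Some reconstructor has $\PP(x'\neq x)\le\epsilon$.
\item Every task has $\Delta\Rbar_L\le\epsilon\lVert L\rVert$.
\end{enumerate}
\end{theorem}

The only estimate in the proof is
\begin{equation}\label{eq:point}
L(y,f(x'))\le L(y,f(x))+\lVert L\rVert\,\one(x'\neq x),
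\end{equation}
which holds for every rule $f$ and all $x,x',y$. It is an equality when $x'=x$, and follows from $0\le L\le\lVert L\rVert$ otherwise.

The second form asks only that $x'$ be near $x$, and in return covers only tasks that tolerate nearby errors.

\begin{definition}[\cite{vRW15}]\label{def:regret}
Suppose a task has a \emph{Bayes rule} $f^*$, meaning that $f^*(x)$ minimizes $a\mapsto\EE_{y\sim P_{Y|x}}L(y,a)$, with finite minimum, for each $x$. Its \emph{reconstruction regret} is
$$
D_r(x,x')=\EE_{y\sim P_{Y|x}}\big[L(y,f^*(x'))-L(y,f^*(x))\big].
$$
\end{definition}

For a metric $d$, let $\delta_d$ be the infimum of $\EE\,d(x,x')$ over reconstructors. Call a reconstructor \emph{best} if it attains $\delta_d$.

\begin{theorem}[van Rooyen--Williamson, metric form]\label{thm:metric}
Consider the following conditions on a feature map.
\begin{enumerate}
\item Some reconstructor has $\EE\,d(x,x')\le\epsilon$.
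\item For every $\lambda$, every task with $D_r\le\lambda d$ has $\Delta\Rbar_L\le\epsilon\lambda$.
\end{enumerate}
Condition 2 holds if and only if $\delta_d\le\epsilon$. Consequently 1 and 2 are equivalent for all $\epsilon$ if and only if a best reconstructor exists.
\end{theorem}

The number $\delta_d$ is itself a minimum risk, for the task of predicting $x$ from $z$ under the loss $d$. Under the conventions of \cite{vRW15} it is therefore attained, and theorem \ref{thm:metric} is the full equivalence stated there. Section \ref{sec:illustrations} shows that attainment can fail for a general metric. For theorem \ref{thm:main} no convention is required, since the classical rule of guessing a posterior mode is always available.

\begin{lemma}\label{lem:mode}
For $d(x,x')=\one(x'\neq x)$, a best reconstructor exists.
\end{lemma}

\subsection{Link to Regret}

To bound the gap in theorem \ref{thm:main}, the argument of \cite{vRW15} forms the label posteriors $P_{Y|x}$ and selects a Bayes act for each, measurably in $x$. It then uses the conditional independence of $y$ and $x'$ given $x$ to express the excess risk through $D_r$, which yields the metric theorem. Finally it compares $D_r$ with the discrete metric.

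Inequality \eqref{eq:point} replaces all of these steps, because it allows the optimization over $f$ to be postponed until after the expectation is taken. The earlier proof was already short, and the gain lies in the constructions and assumptions removed. Lemma \ref{lem:mode} is not a cost of the new route. It proves a fact that the earlier proof also uses and takes for granted.

\subsection{Link to Deficiency}

The proof in \cite{vRW14} shows that the deficiency of a feature map is largest for the identity experiment, using posterior Bayes risks and the randomization theorem. That paper also records the classical transfer of an arbitrary rule between experiments, at a cost measured in variational divergence. This transfer is the closest antecedent of \eqref{eq:point}. In the present problem $x$ and $x'$ are already coupled, so no divergence has to be introduced.

\section{Illustrations}\label{sec:illustrations}

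\textbf{A Task With No Bayes Rule.} Take $Y=\{0,1\}$, $A=(0,1)$ and $L(y,a)=|y-a|$. There is no Bayes act at any $x$ with $P_{Y|x}(1)\neq\frac12$. The regret $D_r$ is then undefined, so the route through the metric theorem does not apply as written. Our proof of theorem \ref{thm:main} applies unchanged.

\medskip\noindent
\textbf{A Metric With No Best Reconstructor.} Let $X=\{p,q,r\}\cup\{1,2,\dots\}$. Place each integer $n$ at distance $1+1/n$ from $p$, $q$ and $r$, and give all other pairs of distinct points distance $2$. The nonzero distances lie in $[1,2]$, so this is a complete metric. Let $P_X$ be uniform on $\{p,q,r\}$ and let $Z$ be a single point.

Guessing $p$, $q$ or $r$ has expected cost $4/3$, and guessing $n$ has expected cost $1+1/n$. Thus $\delta_d=1$, while every reconstructor, randomized or not, has cost greater than $1$. At $\epsilon=1$, condition 2 of theorem \ref{thm:metric} holds and condition 1 fails.

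\section{Conclusion}

The characterization of generic features follows from one pointwise inequality and one choice of task. It requires neither the comparison of experiments nor a theory of regret, and it holds whether or not the tasks have optimal rules. The metric form holds for every metric when stated with an infimum, and in its original wording exactly when that infimum is attained.

\section{Additional Material}\label{sec:additional}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of $1\Rightarrow2$]
Take expectations in \eqref{eq:point}. Drawing $x'$ and applying $f$ is a rule on $Z$, so
$$
\Rbar_L(P_{ZY})\le\EE L(y,f(x'))\le\EE L(y,f(x))+\epsilon\lVert L\rVert .
$$
Now take the infimum over $f$.
\end{proof}

\begin{proof}[Proof of $2\Rightarrow1$]
Take $Y=A=X$, $y=x$ and $L(y,a)=\one(a\neq y)$. Then $\Rbar_L(P_{XY})=0$, and the rules on $Z$ are the reconstructors. The gap is therefore the error probability of a best reconstructor (lemma \ref{lem:mode}), and by 2 it is at most $\epsilon$.
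\end{proof}

\subsection{Proof of Theorem \ref{thm:metric}}

\begin{proof}
Suppose $D_r\le\lambda d$ and fix any reconstructor. Drawing $x'$ and applying $f^*$ is a rule on $Z$, and given $(x,x')$ the label has distribution $P_{Y|x}$. Hence
$$
\Delta\Rbar_L\le\EE\big[L(y,f^*(x'))-L(y,f^*(x))\big]=\EE\,D_r(x,x')\le\lambda\,\EE\,d(x,x'),
$$
and so $\Delta\Rbar_L\le\lambda\delta_d$. The task with $Y=A=X$, $y=x$ and $L=d$ has $f^*(x)=x$, $D_r=d$ and $\Delta\Rbar_L=\delta_d$. Thus 2 is equivalent to $\delta_d\le\epsilon$.

By the definition of an infimum, $\delta_d\le\epsilon$ is equivalent to 1, except when $\epsilon=\delta_d$ and $\delta_d$ is not attained. (If $\delta_d=\infty$, every reconstructor is best and both conditions fail.)
\end{proof}

\subsection{Proof of Lemma \ref{lem:mode}}

A reader who adopts the conventions of \cite{vRW15} can skip this subsection.

\begin{proof}
Let $m(z,u)=P_{X|z}(\{u\})=\int\one(x=u)\,P_{X|z}(dx)$, a jointly measurable function. For fixed $z$ only finitely many of these masses exceed any positive level, so $M(z)=\max_u m(z,u)$ exists. The function $M$ is measurable, because for $t\ge0$
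$$
M(z)>t\iff P_{X|z}\{u:m(z,u)>t\}>0 .
$$
The set of modes $S_z=\{u:m(z,u)=M(z)\}$ has positive $P_{X|z}$-probability: it contains a point of positive mass if $M(z)>0$, and it is all of $X$ otherwise. Hence $z\mapsto P_{X|z}(\,\cdot\mid S_z)$ is a reconstructor.

For any reconstructor, $x$ and $x'$ are independent given $z$, so
$$
\PP(x'=x)=\EE\,m(z,x')\le\EE\,M(z).
$$
The reconstructor just defined achieves equality.
\end{proof}

\end{document}
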